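# Whether Adagrad finds a sparse target is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input covariance is a multiple of the identity, the trajectory of Adagrad on a least squares problem has a closed form, and it bends away from sparse targets. Warmuth, Kotłowski, Jones and Amid (2024) derived this formula and left general covariances open. We ask how hard it is to tell from the training set whether Adagrad will find the sparse target.

We show that this problem is PSPACE-complete, even for one linear neuron whose labels equal the first feature. It is PSPACE-hard to distinguish training sets on which Adagrad converges essentially to the target $e_1$ from those on which it converges essentially to the wrong feature $e_2$. With full rank inputs and a little label noise, it is as hard to decide whether the trajectory ever comes near the target.

Both results follow from a steering theorem. Polynomially many extra examples and features make Adagrad select any linearly independent set of features that fits the labels and can be computed in polynomial space. Unless P = PSPACE, no efficiently computable formula describes where Adagrad goes, even to constant accuracy.

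---

On a linear neuron with square loss, the destination of most training algorithms can be described without running them. Gradient descent from zero stays in the span of the instances and converges to the interpolant of least norm. So does the full-matrix version of Adagrad, which is rotation invariant. The flows of multiplicative updates and of the spindly network converge to a Bregman projection, which is the solution of a convex program (Gunasekar et al., 2018).

The diagonal version of Adagrad (Duchi et al., 2011) is the one used in practice, and no such description is known for it. Warmuth et al. (2024) solved its differential equation for input covariance $\Sigma=\lambda I$ in terms of Lambert's $W$ function. They found that it is biased against sparse targets, and they listed the case of arbitrary $\Sigma$ as an open problem. One might hope for a formula, or at least for a test on $\Sigma$ that says whether the trajectory will approach the target.

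We show that neither can be efficient unless P = PSPACE. The obstacle is not numerical precision. In our hard instances the error $\|w-e_1\|^2$ of the final weight vector is either almost $0$ or almost $2$. Thus diagonalizing the preconditioner turns the computation of a pseudo-inverse into a PSPACE-complete problem.

The reason is that Adagrad's accumulators can compute. A weight that receives a small gradient responds almost linearly, with a cubic correction caused by the growth of its accumulator. Correlations between features can isolate this correction and pass it on to other weights. An exact identity turns it into multiplication, and multiplication together with integration suffices to evaluate quantified Boolean formulas. Most of the remaining work goes into making the answer survive for infinite time and control the large weights.

These are worst-case results. The features in our instances have exponentially different scales, and we make no claim about typical data.

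#### Additional related work:

Wilson et al. (2017) found a family of least squares problems on which Adagrad stays proportional to $\operatorname{sign}(X^\top y)$ and generalizes badly. For separable classification, Gunasekar et al. (2018) showed that its limit direction depends on the initial conditions. Qian and Qian (2019) described that direction by a quadratic program involving the limiting accumulators. For the square loss, we show that those accumulators are themselves hard to compute. Gronich and Vardi (2026) rule out convex implicit regularizers for Adam on linear networks with exponential loss. Our obstruction is computational, so it also covers efficiently solvable characterizations that depend on the data.

The closest complexity result is by Chatziafratis, Roughgarden and Wang (2019), who proved PSPACE-hardness for online gradient descent cycling through the examples of a soft-margin SVM. That setting has a nonsmooth loss and an order on the examples, whereas ours is one fixed convex quadratic. Fearnley et al. (2021) study gradient descent on nonconvex objectives given by circuits. Kawamura (2010) and Bournez (2026) prove PSPACE-completeness for differential equations whose vector fields are designed for the purpose. Our steering theorem is in the spirit of the result of Disser and Skutella (2015) for the simplex method. We know of no earlier hardness result for Adagrad on least squares.

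Several ingredients are borrowed. Evaluating quantifiers with a cascade of integrators that undo their own work is Kawamura's idea. Digit extraction and folding with ReLU gates are standard (Bartlett et al., 1998; Telgarsky, 2016), as is extracting a product from the Taylor expansion of a nonlinearity (Lin et al., 2017). Lemma 6(c) is a continuous version of the quasi-Fejér property used by Traoré and Pauwels (2021).

## 1 The lower bound method

### 1.1 Adagrad and problem setup

A training set $(X,y)$ has rational entries written in binary. Its loss is $L(w)=\frac12\|Xw-y\|^2$, with gradient $g$ and Hessian $\Sigma=X^\top X$. Continuous-time Adagrad is

$$\dot w_i=-\frac{g_i}{\sqrt{G_i}},\qquad \dot G_i=g_i^2,\qquad w(0)=0. \tag{1}$$

We call $r_i=\sqrt{G_i}$ the *friction* of weight $i$. All theorems concern the *standard start* $G_i(0)=1$. As in Warmuth et al. (2024), the target is $e_1$ and the error of $w$ is $\|w-e_1\|^2$, which is the excess risk on isotropic test inputs.

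Two scalings preserve (1). We may multiply the loss and all frictions by the same constant. We may also measure weights in units of $W$ and time in units of $W^2$. Up to these scalings and a change of time unit, (1) covers every choice of the constants $\varepsilon,\beta>0$ in the flow of Warmuth et al.

The discrete version with step $\alpha$ is

$$G_i\leftarrow G_i+\alpha g_i^2,\qquad w_i\leftarrow w_i-\alpha g_i/\sqrt{G_i}. \tag{2}$$

This is full-batch Adagrad with learning rate $\sqrt\alpha$ and initial accumulator $1/\alpha$.

We reduce from evaluating quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer, 1973). The accuracy parameter $m$ is always given in unary.

### 1.2 Steering Adagrad with extra examples

Let $X_0$ be a rational matrix with $q$ columns, the first of which holds the labels. Let $S\subseteq\{2,\dots,q\}$ index linearly independent columns. Define $w^S$ as the solution of $X_0w=X_0e_1$ supported on $S$ if there is one, and as $e_1$ otherwise. We pad $w^S$ with zeros when features are added.

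**Theorem 1.** *Given $X_0$, quantified Boolean formulas $\Phi_2,\dots,\Phi_q$ and $m$, one can construct in polynomial time a rational matrix*

$$X=\begin{pmatrix}cX_0&0\\ *&*\end{pmatrix},\qquad c>0,$$

*with the following property. Suppose that the columns of $X_0$ indexed by $S=\{i:\Phi_i\text{ is true}\}$ are linearly independent. Then the flow (1) on the training set $(X,Xe_1)$ converges, and*

$$\|w(\infty)-w^S\|\le 2^{-m}.$$

*The same holds for the iteration (2) with any step $\alpha\le\alpha_0$, where $\alpha_0>0$ is also computed in polynomial time.*

**Proof sketch** (full proof in Appendices A–D). Although $\Sigma$ is symmetric, giving successive weights rapidly decreasing frictions makes influence travel essentially one way. The weights then act as the gates of a feed-forward analog circuit, which evaluates $\Phi_i$ during the time interval $[0,1]$.

After time $1$ we lose control of the circuit. We therefore feed its output to $k+1$ identical features with equally spaced initial accumulators. The $k$-th finite difference of their weights responds to the first substantial gradient they receive and is exponentially insensitive to all later ones. This stores the answer permanently.

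The stored answer drives one more example, which raises the friction of feature $i$ if $\Phi_i$ is false. The original examples are scaled down so far that they act only afterwards. By then the frictions are nearly frozen, and Adagrad fits these examples with the features of least friction. A final example of very large scale produces all the required initial frictions from the standard start. ∎

### 1.3 Lower bounds for least squares regression

**Theorem 2.** *Given $X$ and the noise-free labels $y=Xe_1$, it is PSPACE-hard to distinguish*

$$\|w(\infty)-e_1\|\le2^{-m}\qquad\text{from}\qquad\|w(\infty)-e_2\|\le2^{-m}.$$

**Proof.** Apply Theorem 1 with $X_0=(1\;\;1)$ and $\Phi_2=\neg\Phi$. ∎

In the over-constrained setting of Warmuth et al., the limit is the unique least squares solution. What matters there is how close the trajectory comes to the target on the way.

**Theorem 3.** *Given $X$ of full column rank, labels with $\|y-Xe_1\|\le2^{-m}$, and a time $t^*$ in binary, it is PSPACE-hard to distinguish*

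$$\|w(t^*)-e_1\|\le2^{-m}\qquad\text{from}\qquad\inf_{t\ge0}\|w(t)-e_1\|\ge1-2^{-m}.$$

The proof is in Appendix E. In particular, for invertible $\Sigma$ it is PSPACE-hard to evaluate the trajectory, or the error at the best early stopping point, to within $1/3$. So the closed form for $\Sigma=\lambda I$ has no efficiently evaluable extension unless P = PSPACE.

Theorem 1 also shows that the covariance can reverse Adagrad's bias against sparsity completely.

**Corollary 4.** *Any solvable rational system $Az=b$ can be extended in polynomial time to a training set on which Adagrad converges to within $2^{-m}$ of a solution with the fewest nonzero entries, padded with zeros.*

**Proof.** Take $X_0=(b\;\;A)$, and let $S$ be the lexicographically first support of minimum size. Its columns are independent by minimality. Membership in $S$ is decidable in polynomial space, so formulas $\Phi_i$ expressing it can be written down in polynomial time. ∎

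## 2 Upper bound

**Theorem 5.** *Given $(X,y)$, $m$, and a time $t$ that is rational or $\infty$, one can compute $w(t)$ to within $2^{-m}$ in polynomial space. Hence the promise problems of Theorems 2 and 3 are PSPACE-complete.*

**Proof sketch** (full proof in Appendix A). The usual Gronwall estimate allows errors to grow by a doubly exponential factor, which would require exponentially many bits. We instead find a quadratic form on perturbations that grows by at most the factor $\prod_iG_i(\infty)/G_i(0)$. A conservation law shows that this factor is singly exponential. Euler's method therefore needs only polynomially many bits. ∎

## 3 Open problems

Our construction uses the fact that Adagrad never forgets a gradient. Are the limits of RMSProp and Adam on least squares equally hard to predict when their forgetting rates are fixed constants? Does Theorem 2 hold for discrete Adagrad with a constant learning rate? Finally, the limit of full-matrix Adagrad is easy to compute, but we do not know whether its trajectory is.

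## Appendix A. Basic estimates and proof of the upper bound Theorem 5

An *instance* is a convex quadratic $L$ with rational coefficients and minimum $0$, together with positive rationals $G_i(0)$. We write $\Sigma$ for its Hessian.

We use two conventions. First, parameters are chosen one after another, each with polynomially many bits. The notation $O(\cdot)$ hides a factor $2^{\mathrm{poly}}$ that may depend on earlier parameters but not on the current one.

Second, some estimates are derived *while* certain bounds hold, that is, on the maximal initial time interval on which they hold. In each case the estimates improve these bounds strictly, so by continuity they hold on the whole interval.

**Lemma 6.** *For an instance of bit size $s$ there is $K=2^{\mathrm{poly}(s)}$ such that:*

*(a) $L+2\sum_ir_i$ is constant along the flow.*

*(b) $L(t)$, $\|\dot w(t)\|$ and the distance of $(w,G)$ from its limit are at most $Ke^{-t/K}$.*

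*(c) If $L(w^*)=0$ and $V=\sum_ir_i(w_i-w_i^*)^2$, then for $t\ge T$,*

$$V(t)\le V(T)\exp\frac{L(T)}{2\min_ir_i(T)}.$$

**Proof.** We have $\dot L=-\sum_i g_i^2/r_i$ and $\dot r_i=g_i^2/(2r_i)$, which gives (a). Hence all frictions stay below $r_{\max}=\max_ir_i(0)+L(0)/2$. If $\lambda\ge2^{-\mathrm{poly}(s)}$ is the least nonzero eigenvalue of $\Sigma$, then

$$-\dot L\ge\|g\|^2/r_{\max}\ge2\lambda L/r_{\max}. \tag{3}$$

Together with $\|g\|^2\le2\|\Sigma\|L$, this gives (b). For (c), note that for $t\ge T$,

$$\dot V=\sum_i\dot r_i(w_i-w_i^*)^2-4L\le \frac{V\sum_i\dot r_i}{\min_ir_i(T)},$$

and that $\int_T^\infty\sum_i\dot r_i\le L(T)/2$ by (a). ∎

The *defect* of an absolutely continuous path $(w,G)$ that starts at the initial state of an instance is

$$D=\int\big(\|\dot w+g(w)/\sqrt G\|+\|\dot G-g(w)^2\|\big)\,dt,$$

with componentwise operations.

**Lemma 7.** *There is $K=2^{\mathrm{poly}(s)}$ such that, for every $T\ge1$, a path of duration at most $T$ and defect $D\le1/(K^2T)$ stays within $KTD$ of the flow.*

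**Proof.** Consider the flow from any state in a tube of sufficiently small radius $2^{-\mathrm{poly}(s)}$ around the true trajectory. By Lemma 6, its frictions stay between $2^{-\mathrm{poly}(s)}$ and $2^{\mathrm{poly}(s)}$.

Put $v=\dot w$ and $a_i=\log r_i$, so that $r_iv_i=-g_i$ and $\dot a_i=v_i^2/2$. The variational equations are

$$(\Sigma\,\delta w)_i=-r_i(\delta v_i+v_i\,\delta a_i),\qquad \delta\dot a_i=v_i\,\delta v_i.$$

For $E=\frac12\delta w^\top\Sigma\,\delta w+\sum_ir_i\,\delta a_i^2$ they give

$$\dot E=\sum_ir_i\Big(-\delta v_i^2+v_i\,\delta a_i\,\delta v_i+\tfrac12v_i^2\,\delta a_i^2\Big)\le-\tfrac12\sum_ir_i\,\delta v_i^2+\|v\|^2E.$$

Since $v_i^2=\dot G_i/G_i$, we obtain

$$E(t)+\tfrac12\int_0^t\sum_ir_i\,\delta v_i^2\le E(0)\prod_i\frac{G_i(t)}{G_i(0)}\le2^{\mathrm{poly}(s)}E(0).$$

This bounds $\delta a$ directly, and it bounds $\delta w=\delta w(0)+\int\delta v$ by Cauchy–Schwarz. So the derivative of the time-$t$ flow map $\phi_t$ has norm at most $2^{\mathrm{poly}(s)}(1+\sqrt t)$ on the tube.

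Let $\xi$ be the path and $F$ the vector field of (1). While $\xi$ stays in the tube, integrate the Alekseev–Gröbner identity

$$\frac{d}{d\tau}\phi_{t-\tau}(\xi(\tau))=D\phi_{t-\tau}(\xi(\tau))\,\big(\dot\xi(\tau)-F(\xi(\tau))\big)$$

over $[0,t]$. This bounds the deviation by $KTD\le1/K$, which is less than the radius of the tube for suitable $K$. ∎

**Corollary 8.** *Multiply the loss and the initial frictions of an instance by $\Theta$. During $[0,T]$, $T\ge1$, add to the gradient any continuous force of norm at most $P$. Then $w$ and $\dot w$ change by at most $2^{\mathrm{poly}(s)}PT^2/\Theta$, provided that $PT^2/\Theta\le2^{-\mathrm{poly}(s)}$.*

**Proof.** While it stays in the tube, $(w,G/\Theta^2)$ is a path of defect $2^{\mathrm{poly}(s)}PT/\Theta$ for the original instance. Apply Lemma 7, and use (1) for the bound on $\dot w$. ∎

**Proof of Theorem 5.** By Lemma 6(b) we may assume $t\le T=2^{\mathrm{poly}}$. Run Euler's method with step $\alpha$, evaluating the vector field to accuracy $\alpha$ and rounding the iterates to multiples of $\alpha^2$. While it stays in the tube, the linear interpolation has defect $O(\alpha)$. By Lemma 7, some $\alpha=2^{-\mathrm{poly}}$ gives the required accuracy. The algorithm stores only the current state and a counter. ∎

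## Appendix B. Adagrad evaluates quantified formulas

Write $\operatorname{clip}(x)=\min(1,\max(0,x))$. For a formula $\Phi$ and rationals $M\ge1$ and $0<\theta<1/4$, define

$$o(t)=H\operatorname{clip}\frac{t-1/2}{\theta},\qquad H=\begin{cases}M&\text{if }\Phi\text{ is true},\\1&\text{otherwise}.\end{cases}$$

**Lemma 9.** *From $\Phi,M,\theta$ one can construct in polynomial time a strictly convex instance and an affine function $\hat o$ such that $|\hat o(w(t))-o(t)|\le\theta$ on $[0,1]$.*

A *circuit* is a list of signals $x_1,\dots,x_N$ on $[0,1]$, where $x_i$ is obtained by applying a gate to the input $h_i=c_i+\sum_{j<i}A_{ij}x_j$. Its output is an affine combination of the signals. Besides the pointwise gates $h_+$ and $h^2$, we use:

- the integrator $Ih(t)=\int_0^th$;
- the lag $\Lambda_\lambda h(t)=\int_0^te^{-\lambda(t-\tau)}h(\tau)\,d\tau$ for $\lambda\ge0$, so that $\Lambda_0=I$;
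- the cubic gate $\mathcal C(h)=I\big(h\cdot I(h^2)\big)$.

*Error propagation.* Suppose that $|A_{ij}|\le R$, and that every gate is $R'$-Lipschitz in the sup norm on inputs bounded by $R+1$. Let one family of signals have inputs bounded by $R$ and satisfy the gate equations up to $\delta$. Let a second family satisfy each gate equation up to $\delta$ whenever that gate's input is bounded by $R+1$.

By induction over the gates, the sum of the distances between corresponding signals is at most $2N\delta(1+RR')^N$, provided this is below $1/R$. The same holds on any interval $[0,t]$. In our circuits $N$ is polynomial and $R,R'\le2^{\mathrm{poly}}$, so an error of $\delta$ per gate costs $O(\delta)$ overall.

**Proof of Lemma 9.**

*Step 1: ReLU gates and integrators compute $o$ exactly.* After adding dummy variables, we may write

$$\Phi=\neg\exists b_1\,\neg\exists b_2\cdots\neg\exists b_p\;\varphi(b).$$

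Its value is $v_0$, where $v_p=\varphi$ and

$$v_{i-1}(b_{<i})=\big(1-v_i(b_{<i},0)-v_i(b_{<i},1)\big)_+.$$

The signal $t=I1$ is available. Put $s=2\cdot5^p\,t$. For $0\le j<5^p$, call the interval $s\in[j,j+\frac12]$ *tick* $j$. Let

$$\pi=\big(1-4\operatorname{dist}(s,\{j+\tfrac14:0\le j<5^p\})\big)_+.$$

This is a tent of height $1$ and area $1/4$ on each tick, and it vanishes elsewhere. It needs $O(p)$ ReLU gates, because folding an arithmetic progression about its center halves its number of points (rounding up) and preserves the distance to it.

With $s_0=s$, define

$$d_i=\sum_{a=1}^4\operatorname{clip}\big(2(s_{i-1}-a5^{p-i})+1\big),\qquad s_i=s_{i-1}-5^{p-i}d_i.$$

On tick $j$, these are the base-$5$ digits of $j$. Hence any Boolean function of the digits with a small Boolean circuit is computed, on the ticks, by a nonnegative signal of a small ReLU circuit.

Set $b_i=1$ if $d_i\in\{1,4\}$ and $b_i=0$ otherwise. Say that a tick has *level* $i$ if $d_{i+1}=\dots=d_p=2$. Let $\chi_i^+$ indicate level $i$ with $d_i\in\{0,1\}$, and let $\chi_i^-$ indicate level $i$ with $d_i\in\{3,4\}$. Put $Y_p=\varphi(b)$ and, for $i=p,\dots,1$,

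$$\mu_i=4\int_0^s\big(\min(\pi,\chi_i^+,Y_i)-\min(\pi,\chi_i^-,Y_i)\big),\qquad Y_{i-1}=(1-\mu_i)_+.$$

We claim that $Y_i=v_i(b_1,\dots,b_i)$ on every tick of level $i$. This is clear for $i=p$. Assume it for $i$ and fix $d_1,\dots,d_{i-1}$. Five ticks of level $i$ have this prefix. In order, they change $\mu_i$ by

$$v_i(b_{<i},0),\quad v_i(b_{<i},1),\quad0,\quad-v_i(b_{<i},0),\quad-v_i(b_{<i},1).$$

So $\mu_i$ returns to zero after each prefix. On the middle tick, which is the one of level $i-1$, it equals $v_i(b_{<i},0)+v_i(b_{<i},1)$. This proves the claim.

Let $\chi_0$ indicate the unique tick of level $0$. Then $Y=4\int_0^s\min(\pi,\chi_0,Y_0)$ is nonnegative and equals $v_0$ for $t\ge1/2$. With $\rho=\operatorname{clip}((t-\frac12)/\theta)$ we have $o=\rho+(M-1)\min(\rho,Y)$. All gates are $1$-Lipschitz, so all signals are bounded by $2^{\mathrm{poly}}$.

*Step 2: squares replace ReLU gates.* For $|h|\le R+1$, run the Newton–Schulz iteration

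$$\sigma_0=h/(R+1),\qquad\sigma_{j+1}=\sigma_j(3-\sigma_j^2)/2.$$

The iterates stay in $[-1,1]$. For $\sigma_0>0$, each step multiplies $(1-\sigma_j)/\sigma_j$ by $(2-\sigma_j-\sigma_j^2)/(3-\sigma_j^2)\le2/3$. By symmetry,

$$\big|\,|h|-h\sigma_j\big|\le(R+1)(2/3)^j.$$

Products are differences of squares, and $h_+=(h+|h|)/2$. Polynomially many iterations therefore give a circuit of squares and integrators whose output is within $\theta/3$ of $o$. Its signals are bounded by $2^{\mathrm{poly}}$. By induction over the gates, so are their time derivatives.

*Step 3: lags and cubic gates replace squares.* Let $E_\lambda=\lambda\Lambda_\lambda$ with $\lambda$ large. In the sup norm, this operator has norm at most $1$ and satisfies $\|E_\lambda h-h\|\le|h(0)|+\|\dot h\|/\lambda$.

We may assume that every square gate has $|h(0)|\le1/\lambda$. To arrange this, use $h^2=(h-c)^2+2ch-c^2$, where $c$ is a rational approximation of $h(0)$. By error propagation, $c$ can be found by evaluating the circuit at $t=0$ with rounding.

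Replace each square by

$$Q_\lambda(h)=E_\lambda E_\lambda\big[(E_\lambda h)^2\big].$$

The Lipschitz constant of this gate does not depend on $\lambda$, and the old signals satisfy the new equations up to $O(1/\lambda)$. So a suitable $\lambda$ changes the output by at most $\theta/3$.

We now compute $Q_\lambda$ exactly. Put $u=\lambda(h-E_\lambda h)$ and $x=Iu=E_\lambda h$. Since $E_\lambda=\lambda(1-E_\lambda)I$, we have

$$Q_\lambda(h)=\lambda^2(1-E_\lambda)^2I^2(x^2).$$

It remains to obtain $I^2(x^2)$. Define

$$\langle h_1,h_2,h_3\rangle=h_1I(h_2h_3)+h_2I(h_1h_3)+h_3I(h_1h_2).$$

By polarization, four cubic gates compute

$$B(h_1,h_2,h_3):=I\langle h_1,h_2,h_3\rangle=\tfrac18\sum_{a,b=\pm1}ab\;\mathcal C(h_1+ah_2+bh_3).$$

We claim that, with $J=B(1,u,u)$,

$$3I^2(x^2)=B(1,x,x)+IB(t,u,u)-B(1,1,J)+3I^2J. \tag{4}$$

Indeed, $t\,Iu-I(tu)=Ix$ gives $t\langle1,u,u\rangle-\langle t,u,u\rangle=2u\,Ix$. Also $x\,Ix=I(u\,Ix+x^2)$. Therefore

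$$\langle1,x,x\rangle=I(x^2)+2x\,Ix=3I(x^2)+I(t\dot J)-B(t,u,u).$$

Integrate once more and use $I^2(t\dot J)=I(tJ)-I^2J=B(1,1,J)-3I^2J$ to get (4).

We now have a polynomial-size circuit of lags and cubic gates. Let $R\le2^{\mathrm{poly}}$ bound its coefficients and gate inputs.

*Step 4: weights replace gates.* Let $\eta$ be small. We replace gates by *units*, each with a state, an input and a leak.

- A lag $\Lambda_\lambda$ with input $h$ becomes one unit $z$ with input $h$ and leak $\lambda+\eta^4$. The gate's output is $z$.
- A cubic gate with input $h$ becomes two units $z,z'$ with inputs $h,2h$ and leak $\eta^4$. The gate's output is $(2z-z')/(3\eta^2)$.

Number the units in circuit order. Unit $i$ has leak $\lambda_i$ and input $h_i=c_i+\sum_{j<i}A'_{ij}z_j$, where $A'_{ij}=O(\eta^{-2})$. With $D_i=\eta^{14i}$, define the instance by

$$w_i=\eta z_i,\qquad L=\sum_iD_i\big(\tfrac12\lambda_iz_i^2-z_ih_i\big)+\text{const},\qquad r_i(0)=D_i/\eta^2.$$

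In the variables $\sqrt{D_i}\,z_i$, the Hessian has diagonal entries at least $\eta^4$ and off-diagonal entries $O(\eta^5)$. So $L$ is strictly convex for small $\eta$. Choose the constant to make its minimum zero.

We have $-\partial L/\partial z_i=D_if_i$, where

$$f_i=h_i-\lambda_iz_i+\sum_{j>i}\frac{D_j}{D_i}A'_{ji}z_j.$$

Substituting into (1) gives exactly

$$\dot z_i=\frac{f_i}{\sqrt{1+\eta^2I(f_i^2)}}.$$

While all gate inputs are bounded by $R+1$ and all $|z_i|\le2R+3$, the last sum in $f_i$ is $O(\eta^{12})$, and

$$\dot z_i=f_i-\tfrac12\eta^2f_i\,I(f_i^2)+O(\eta^4).$$

For a lag this gives $z=\Lambda_\lambda h+O(\eta^2)$. For a cubic gate it gives

$$z=Ih-\tfrac12\eta^2\mathcal C(h)+O(\eta^4),\qquad z'=2Ih-4\eta^2\mathcal C(h)+O(\eta^4),$$

so the gate's output is $\mathcal C(h)+O(\eta^2)$.

Apply error propagation to the circuit of Step 3, whose constants do not depend on $\eta$. All gate inputs and outputs are within $O(\eta^2)$ of their ideal values, and $|z_i|\le2R+2+O(\eta^2)$. So the assumed bounds hold on all of $[0,1]$, and a suitable $\eta$ changes the output by at most $\theta/3$. The output is an affine function of $w$. ∎

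## Appendix C. Storing the answer for all time

**Lemma 10.** *From $\Phi$ and $M\ge1$ one can construct in polynomial time an instance and a linear function $\ell$ of its weights such that, along the flow:*

- *if $\Phi$ is true, then $\int_0^\infty|\dot\ell|\le4/M$;*
- *if $\Phi$ is false, then $\int_0^\infty|\dot\ell|\le4$, and $\ell\ge1/4$ at all times $t\ge1$.*

**Proof.** Let $n$ be the bit size of $(\Phi,M)$, and let $k\ge6$ be an integer fixed below. Put

$$\theta=\frac1{100M^2k},\qquad\kappa=\frac{\theta}{2M(k+1)}.$$

Take the instance of Lemma 9 and multiply its loss and initial frictions by $\Theta$. Add weights $\omega_0,\dots,\omega_k$ with initial accumulators $1+j/k$, and add the loss term

$$\frac{\gamma^2}{2\kappa},\qquad\text{where }\gamma=\hat o(w)-\kappa\Omega,\quad\Omega=\sum_j\omega_j.$$

With $\Gamma=\int_0^t\gamma^2$, the new weights satisfy

$$\dot\omega_j=\frac{\gamma}{\sqrt{1+j/k+\Gamma}}.$$

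While $|\gamma|\le2M$ and $t\le1$, we have $|\kappa\Omega|\le\theta$, and the force on $w$ is $O(1)$. By Corollary 8, a suitable $\Theta$ ensures that this force changes $\hat o$ by at most $\theta$. Hence

$$|\gamma-o|\le3\theta\quad\text{on }[0,1]. \tag{5}$$

As a function of $(w,\Omega)$, the loss is strictly convex and has bit size $\mathrm{poly}(n+\log k)$. The same bound holds for each initial accumulator. Inequality (3) applies with the gradient and Hessian in these variables, since the duplicates only increase $-\dot L$. As $\gamma^2\le2\kappa L$, we get

$$\int_0^\infty|\gamma|\le2^{\mathrm{poly}(n+\log k)}. \tag{6}$$

Now let $\ell=c\sum_j(-1)^j\binom kj\omega_j$, with $c>0$. Then $\dot\ell=\gamma\,\psi(\Gamma)$, where

$$\psi(\Gamma)=c\sum_j(-1)^j\binom kj\Big(1+\frac jk+\Gamma\Big)^{-1/2}=c\,\frac{\frac12\cdot\frac32\cdots(k-\frac12)}{k^k}\;\mathbb E\,(1+U+\Gamma)^{-k-1/2}.$$

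Here $U$ is the average of $k$ independent uniform variables on $[0,1]$, and the second equality is the integral formula for a finite difference. We can compute a rational $c$ such that $k/2\le\psi(0)\le k$. Since $0\le U\le1$,

$$\tfrac k2(1+\Gamma)^{-k-1/2}\le\psi(\Gamma)\le k(1+\Gamma/2)^{-k-1/2}.$$

In particular, $\int_0^\infty\psi\le3$ and $\int_0^{1/4}\psi\ge1/3$.

By (5), $|\gamma-\gamma^2/H|$ is at most $6\theta$ where $o\in\{0,H\}$. It is at most $H$ on the remaining interval, which has length $\theta$. Since $\dot\Gamma=\gamma^2$,

$$\int_0^1\Big|\dot\ell-\frac1H\psi(\Gamma)\dot\Gamma\Big|\le7Mk\theta=\frac{0.07}M.$$

Also by (5), $\Gamma(1)\ge1/4$. So (6) gives

$$\int_1^\infty|\dot\ell|\le k(9/8)^{-k}\,2^{\mathrm{poly}(n+\log k)}.$$

A value of $k$ polynomial in $n$ makes this at most $0.01/M$. The total variation of $\ell$ is then at most $3/H+0.08/M\le4/H$. If $H=1$, then $\ell\ge1/3-0.08>1/4$ at all times $t\ge1$. ∎

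## Appendix D. Proof of the steering Theorem 1

We choose large parameters $M,\Theta,W,Q$ in this order. The letter $C$ denotes absolute constants.

Apply Lemma 10 to each $\Phi_i$, using disjoint sets of weights. Let $u$ collect all these weights, let $L_1(u)$ be the sum of the losses, and let $\ell_i(u)$ be the linear functions. Compute a rational $u^\circ$ with $L_1(u^\circ)=0$.

**Step 1: the answers set the frictions.** Multiply $L_1$ and the initial frictions of $u$ by $\Theta$. Add weights $w_1,\dots,w_q$ and $z_2,\dots,z_q$ with initial accumulators

$$G_{w_1}(0)=M^{-3},\qquad G_{w_i}(0)=M^{-4},\qquad G_{z_i}(0)=1\qquad(i\ge2),$$

and use the loss

$$L_2=\Theta L_1(u)+\tfrac12\sum_{i\ge2}\zeta_i^2,\qquad\zeta_i=z_i+w_i/M-\ell_i(u).$$

Let $T=\Theta^{1/5}$. We claim that for large $\Theta$, at time $T$,

$$L_2\le M^{-2},\qquad1\le r_{z_i}\le14,\qquad r_{w_i}\le\frac{15}{M^2}\ \ (i\in S),\qquad r_{w_i}\ge\frac1{20M}\ \ (i\notin S,\ i\ge2). \tag{7}$$

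Also $r_{w_1}=M^{-3/2}$, since $w_1$ does not yet occur in the loss, and the frictions of $u$ are at least $1$.

While all $|\zeta_i|\le6$, the force on $u$ is $O(1)$. By Corollary 8 it changes $u$ and $\dot u$ by $O(T^2/\Theta)$. So the variation $\tau_i$ of $\ell_i$ on $[0,T]$ changes by $O(T^3/\Theta)$. Thus $\tau_i\le5/M$ for $i\in S$. For $i\notin S$ we have $\tau_i\le5$ and $\ell_i\ge1/5$ on $[1,2]$.

Put $\Gamma_i=\int_0^t\zeta_i^2$. Then $r_{z_i}^2=1+\Gamma_i$ and $r_{w_i}^2=M^{-4}+\Gamma_i/M^2$, and

$$\dot\zeta_i=-b_i\zeta_i-\dot\ell_i,\qquad\zeta_i(0)=0,\qquad b_i=\frac1{r_{z_i}}+\frac1{M^2r_{w_i}}\le2.$$

It follows that $|\zeta_i|\le\tau_i\le5$ and $\int b_i|\zeta_i|\le\tau_i$. Hence

$$2(r_{z_i}-1)=\int\zeta_i^2/r_{z_i}\le\tau_i^2.$$

This gives $r_{z_i}\le14$ and $\Gamma_i\le8\tau_i^2$, and so the bound on $r_{w_i}$ for $i\in S$.

For $i\notin S$, pick $t\in[1,2]$ with $\zeta_i(t)^2\le\Gamma_i(2)$. Then

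$$\tfrac15\le\ell_i(t)\le|\zeta_i(t)|+2\int_0^2|\zeta_i|\le4\sqrt{\Gamma_i(2)},$$

which gives the lower bound on $r_{w_i}$.

Finally, Lemma 6(b) and $b_i\ge1/14$ give, for some $K$ independent of $\Theta$,

$$|\zeta_i(T)|\le5e^{-T/28}+\int_{T/2}^T|\dot\ell_i|=O\big(e^{-T/K}+T^3/\Theta\big).$$

Since $\sqrt{L_1}$ is Lipschitz, also $\Theta L_1(u(T))=O(\Theta e^{-T/K}+T^4/\Theta)$. Both are small for large $\Theta$, which proves (7).

**Step 2: the labels become the first feature.** With $w=(w_1,\dots,w_q)$, change the loss to

$$L_3=\Theta L_1\Big(u+\frac{w_1}Wu^\circ\Big)+\tfrac12\sum_{i\ge2}\zeta_i^2+\frac1{2W^4}\|X_0(w-We_1)\|^2.$$

Write $v=(w,z,u)$. The new loss vanishes at $v^\circ=(We_1,0,0)$. Near the trajectory of Step 1, the values and gradients of $L_2$ and $L_3$ differ by $O(1/W)$. By Lemma 7, the state on $[0,T]$ and the loss at time $T$ change by $O(1/W)$.

**Step 3: all accumulators start equal.** The smallest initial accumulator is $\varepsilon=M^{-4}$. For each coordinate of $v$, let $a_i$ be a rational within $1/Q$ of $\sqrt{G_i(0)-\varepsilon}$. Put $c=a\cdot v^\circ$ and $P=4Q^3/c^2$. Since $M^{-3}>\varepsilon$, both $c$ and $1/c$ are $O(1)$ as $Q$ grows.

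Add one weight $w_0$, start *every* accumulator at $\varepsilon$, and use the loss

$$L_4=L_3(v)+\frac P2\Big(w_0+\frac{a\cdot(v-v^\circ)}Q\Big)^2.$$

Along the new flow, let $g_0=\partial L_4/\partial w_0$ and $g_i=\partial L_3/\partial v_i$. The added term equals $g_0^2/(2P)$, and its initial value is $2Q$. Let $\hat G_i$ be the old initial accumulator plus $\int_0^tg_i^2$. We show that $(v,\hat G)$ has defect $O(1/Q)$ on $[0,T]$ for the instance of Step 2.

While $(v,\hat G)$ is within distance $1$ of the trajectory of Step 2 and all $G_i\le\hat G_i+1$, the quantities $v,g_i,G_i,L_3$ are $O(1)$. Lemma 6(a) then gives

$$r_0=Q-\frac{g_0^2}{4P}+O(1)\le2Q. \tag{8}$$

Moreover,

$$\dot g_0=-P\Big(\frac1{r_0}+\sum_i\frac{a_i^2}{Q^2r_i}\Big)g_0-\frac PQ\sum_i\frac{a_ig_i}{r_i}.$$

The decay rate is at least $P/(2Q)$ and the forcing is $O(P/Q)$. Hence

$$|g_0(t)|\le\frac{4Q^2}c\,e^{-2Q^2t/c^2}+O(1).$$

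So $\int|g_0|=O(1)$, and $g_0=O(1)$ for $t\ge1/Q$. Consequently,

$$G_i=\varepsilon+\int\Big(g_i+\frac{a_ig_0}Q\Big)^2=\varepsilon+\int g_i^2+\frac{a_i^2r_0^2}{Q^2}+O(1/Q).$$

By (8), $G_i\le\hat G_i+O(1/Q)$ throughout, and $G_i=\hat G_i+O(1/Q)$ for $t\ge1/Q$. Since $\dot v_i=-(g_i+a_ig_0/Q)/\sqrt{G_i}$ and $G_i\ge\varepsilon$, the defect is $O(1/Q)$. By Lemma 7, the assumed bounds hold on all of $[0,T]$.

We conclude that, for suitable $W$ and $Q$, the friction bounds of Step 1 hold for the new flow at time $T$ up to a factor of $2$, and $L_4(T)\le2M^{-2}$. On $[0,T]$, the weights $v$ and their frictions are bounded independently of $W$ and $Q$. Also $w_0=O(1/Q)$ and $r_0(T)=Q+O(1)$.

**Step 4: the features of least friction fit the labels.** Let $R_0\ge1$ bound $\|w^S\|$, $\|X_0\|$, and the norms of the pseudo-inverses of all column submatrices of $X_0$. Such a bound with polynomially many bits is available without knowing $S$.

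The loss $L_4$ vanishes at the point

$$w^*=Ww^S,\qquad u^*=(1-w_1^S)u^\circ,\qquad z_i^*=\ell_i(u^*)-\frac{w_i^*}M,\qquad w_0^*=-\frac{a\cdot(v^*-v^\circ)}Q. \tag{9}$$

Let $V$ be the squared distance to this point, weighted by the frictions. All frictions are at least $M^{-2}$ and $L_4(T)\le2M^{-2}$. So Lemma 6(c) gives $V(t)\le eV(T)$ for all $t\ge T$.

For large $Q$, the coordinate $w_0$ contributes at most $1$ to $V(T)$. For large $W$, contributions that are bounded independently of $W$ are absorbed into the following estimates.

- If $w^S$ is supported on $S$, then $V(T)\le CR_0^2W^2M^{-2}$ by (7). From time $T$ on, every coordinate outside $S$ has friction at least $M^{-3/2}/C$. Put $S'=S$.
- Otherwise $w^S=e_1$ and $V(T)\le CW^2M^{-3/2}$. From time $T$ on, every coordinate outside $S\cup\{1\}$ has friction at least $1/(CM)$. Put $S'=S\cup\{1\}$.

Here the coordinates outside $S'$ include $z$, $u$ and $w_0$. At the point (9) they have norm at most $2R_0W/M$. So in both cases, along the flow, these coordinates have norm at most

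$$CR_0WM^{-1/4} \tag{10}$$

for all $t\ge T$. For large $W$ the same bound holds on $[0,T]$.

By Lemma 6(b) the flow converges to a zero of $L_4$, so $X_0(w(\infty)-Ww^S)=0$. In both cases the columns of $X_0$ indexed by $S'$ are linearly independent. Hence the entire limit vector is within $CR_0^3WM^{-1/4}$ of $Ww^S$. Choose $M$ so that $CR_0^3M^{-1/4}\le2^{-m}$. This choice depends only on $X_0$ and $m$.

**Step 5: the training set.** Measure weights in units of $W$, and multiply the loss and the frictions by $M^2$. The start is now standard. Each term of the loss is a positive semidefinite rational quadratic form in the difference between the weight vector and $e_1$.

The term involving $X_0$ supplies the rows $(M/W)(X_0\;\;0)$. Gaussian elimination writes the rest as a positive rational combination of squares of linear forms. Each coefficient $j/l=jl/l^2$ is a sum of polynomially many rational squares, by the binary expansion of $jl$. This gives the remaining rows of $X$, and the labels are $Xe_1$.

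**Discrete steps.** The linear interpolation of (2) has defect $O(\alpha)$ up to time $T$. So for small $\alpha$ the estimates at time $T$ persist.

Suppose also that $\alpha\|\Sigma\|\le\min_ir_i(0)$, and let primes denote values after one step. Then

$$L'\le L-\frac\alpha2\sum_i\frac{g_i^2}{r_i'},\qquad r_i'-r_i\le\frac{\alpha g_i^2}{r_i'}.$$

So $2L+\sum_ir_i$ does not increase, and the iteration converges geometrically as in (3). A step does not increase the $r'$-weighted distance to any zero of the loss. Therefore $V'\le V\prod_ir_i'/r_i$, and Lemma 6(c) holds with four times the exponent. Step 4 applies with a larger $C$. ∎

## Appendix E. Proof of the lower bound Theorem 3

Apply Theorem 1 with $X_0=(1\;\;1)$, $\Phi_2=\neg\Phi$ and accuracy $2^{-m-2}$. Let $w^\sharp$ be the point (9) for $w^S=e_2$, in the units of Step 5. It is computable in polynomial time, and it is a zero of the loss whether or not $\Phi$ is true.

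By Lemma 6(b), we can choose $t^*=2^{\mathrm{poly}}$, beyond the rescaled time $T$, at which the flow is within $2^{-m-2}$ of its limit.

For every coordinate $i$, append the example $(\sigma e_i,\sigma w_i^\sharp)$. The input matrix now has full column rank, and the labels differ from the first feature by a vector of norm $O(\sigma)$. The loss gains the term $\frac12\sigma^2\|w-w^\sharp\|^2$. By Lemma 7, the trajectory on $[0,t^*]$ changes by $O(\sigma^2)$. Take $\sigma$ sufficiently small.

If $\Phi$ is true, then $S=\emptyset$ and $w^S=e_1$, so $\|w(t^*)-e_1\|\le2^{-m}$.

If $\Phi$ is false, then $S=\{2\}$. The estimates at time $T$ persist, and $w^\sharp$ is a zero of the new loss. So the first case of Step 4 applies to the new flow. By (10), $|w_1(t)|\le2^{-m}$ for all $t\ge0$, and hence $\|w(t)-e_1\|\ge1-2^{-m}$ at all times. ∎
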